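# Fairness under Sample Scarcity: Optimal Sample Complexity of Interventional Fairness with Many Sensitive Values and Discrete Adjustment Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Chikahara (2026) enforces interventional fairness by penalizing the worst-case barycenter maximum mean discrepancy (MMD) over the adjustment sets of a cluster causal graph. The time to compute this penalty is linear in the number $N$ of sensitive values. We determine how the number of *samples* must grow with $N$.

We consider a fixed list of discrete adjustment sets, the largest having $K\ge2$ strata, under positivity and without admissible features. The learner must be nearly fair and nearly as accurate as the best exactly fair member of a finite class. For a small fixed tolerance and a class of fixed size, the optimal sample size is $\Theta(N^{1-1/(4K-1)})$. In the sublinear regime we also obtain the sharp dependence on the tolerance, the class size and the imbalance between groups.

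A single undirected edge can raise the exponent from at most $2/3$ to $1-1/(4K-1)$, even under faithfulness. Known propensity scores reduce it to at most $1/2$. Comparing the penalties of two unfair predictors is harder: no exponent below one suffices at every fixed precision.

## 1 Introduction

Interventional fairness asks that intervening on sensitive features leave the distribution of a prediction unchanged (Salimi et al., 2019). The causal graph is seldom known, so recent methods work with a completed partially directed acyclic graph, or CPDAG (Li et al., 2024; Zuo et al., 2024).

Chikahara (2026) needs only a CPDAG over *clusters* of variables. That method lists candidate adjustment sets, fits a propensity score for each, and penalizes the largest resulting unfairness. The sensitive features also form a cluster, so their number of joint values $N$ grows exponentially with the number of attributes. A barycenter identity reduces the time for computing the penalty from quadratic to linear in $N$.

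The statistical cost remains open. With empirical propensity scores, the penalty can be estimated to any fixed precision from $O(N)$ samples. Yet with equally likely groups and no adjustment, average disparities can be detected from $\Theta(\sqrt N)$ samples (Monteiro Paes et al., 2023). This gap leads to our question: *How few samples can any method use to achieve interventional fairness over a list of adjustment cluster sets?*

We answer it for discrete adjustment sets under positivity, with no admissible features. Our **key contributions** are as follows.

- We give a learner for finite classes that contains no propensity model and is sublinear in $N$. At fixed tolerance and class size, it uses $O(N^{1-1/(4K-1)})$ samples to compete with the best exactly fair predictor. Here $K$ is the largest number of strata of a listed set.
- We prove a matching lower bound for every list with $K\ge2$ and every sufficiently small tolerance. For classes of two binary predictors, it holds even if the learner may return any binary predictor.
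- We show that one undirected edge can force this cost, and that known propensity scores avoid it. We also show that no exponent below one suffices for comparing penalty values at every fixed precision.

## 2 Preliminaries

### 2.1 Problem Setup

The features $\mathbf X$ consist of a sensitive cluster $\mathbf A$ with $N$ values, clusters $\mathbf C_1,\dots,\mathbf C_d$, and remaining features $\mathbf W$. Each $\mathbf C_i$ takes a finite number of values, at least two. The features $\mathbf W$ are unrestricted. A predictor $h$ has risk $R(h)$ for an outcome $Y$, under a loss with values in $[0,1]$.

We are given adjustment sets $\mathbf Z^1,\dots,\mathbf Z^M\subseteq\{\mathbf C_1,\dots,\mathbf C_d\}$. A *stratum* of $\mathbf Z^m$ is a joint value of its clusters. Let $K_m$ be the number of strata, with $K_m=1$ for the empty set. We order the list so that $K:=K_1=\max_mK_m$.

**Assumption 2.1 (Positivity and imbalance).** For known $\eta\in(0,1]$ and $B\in[2,N]$, and for all $m,a,z$,
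$$
P(\mathbf A=a,\mathbf Z^m=z)\ge\frac{\eta}{NK_m},\qquad P(\mathbf A=a)\le\frac BN .
$$

When $B=N$, this is positivity alone.

### 2.2 Fairness via the Barycenter MMD

Let $\phi$ be a nonconstant map from predictions to the unit ball of a Hilbert space. Examples are the Gaussian kernel feature map and normalized random Fourier features. Define
$$
\mu^m_a(h)=\sum_zP(\mathbf Z^m=z)\,\mathbb E[\phi(h(\mathbf X))\mid \mathbf A=a,\mathbf Z^m=z].
$$
If $\mathbf Z^m$ is a valid adjustment set, this is the mean embedding of the prediction under $do(\mathbf A=a)$. With barycenter $\bar\mu^m=\frac1N\sum_a\mu_a^m$, put
$$
U_m(h)=\frac1N\sum_a\|\mu^m_a(h)-\bar\mu^m(h)\|^2,\qquad U(h)=\max_mU_m(h).
$$
Thus $U$ is the population version of the penalty of Chikahara (2026), divided by $N$. It is an average over sensitive values. We call $h$ *fair* if $U(h)=0$.

### 2.3 Sample Complexity

Let $\mathcal H$ be a class of predictors containing a fair one, for instance a constant. Let $R^*$ be the least risk of a fair member. For $\epsilon\in(0,1]$, a learner *succeeds* if its output $\hat h$ satisfies
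$$
U(\hat h)\le\epsilon^2\qquad\text{and}\qquad R(\hat h)\le R^*+\epsilon. \tag{1}
$$

**Definition 2.2.** For $H\ge2$, the sample complexity $n^*$ is the least $n$ with the following property. For every space for $(\mathbf W,Y)$, every loss and every class with $|\mathcal H|\le H$, some learner maps $n$ i.i.d. samples to a member of $\mathcal H$ and succeeds with probability at least $3/4$. This must hold for every $P$ that satisfies Assumption 2.1 and makes some member of $\mathcal H$ fair.

Unspecified constants may depend on the list, $\eta$ and $\phi$. They never depend on $N$, $B$, $H$ or $\epsilon$, unless that parameter is declared fixed.

## 3 Main Results

Throughout, let
$$
\rho=\frac{\log H}{N\epsilon^4}.
$$

**Theorem 3.1.** *Fix a list with $K\ge2$, and let $\eta\le1/6$. There is $c>0$ such that, whenever $\epsilon\le c$ and $\rho\le c$,*
$$
n^*\;\asymp\;N\cdot\min\Big\{\rho^{\frac1{4K-1}},\ \big(B^{2K-1}\rho\big)^{\frac1{2K}}\Big\}.
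$$

For fixed $\epsilon$ and $H$, the exponents of $N$ are as follows.

| Largest adjustment set | $K$ | Positivity alone | Bounded $B$ |
|---|---|---|---|
| One binary variable | 2 | $6/7$ | $3/4$ |
| Two binary variables | 4 | $14/15$ | $7/8$ |
| Three binary variables | 8 | $30/31$ | $15/16$ |

Theorem 3.1 follows from Theorems 3.2 and 3.4 below. All proofs appear in Appendix A.

To state the two bounds, define for $t\in(0,1]$
$$
\omega(t)=\min\{B/2,\,1/t\}\ge 1,\qquad \psi(t)=\frac{t^{2K}}{\omega(t)^{2K-1}}=\max\big\{t^{4K-1},\,(2/B)^{2K-1}t^{2K}\big\}.
$$
For $\rho\le1$, let $t_*$ solve $\psi(t_*)=\rho$. Then $Nt_*$ has the order displayed in Theorem 3.1. Moreover,
$$
\rho^{1/(2K)}\le t_*\le\rho^{1/(4K-1)},\qquad \psi(xt)\le x^2\psi(t)\quad\text{for }0<x\le1. \tag{2}
$$

### 3.1 Screening with Complete Groups

When $n\ll N$, most sensitive values never occur in the sample, and their propensity scores cannot be estimated. However, (1) only requires us to separate $U=0$ from $U>\epsilon^2$. A random subset of the sensitive values is enough for this, even if its inclusion probabilities are unequal and unknown.

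**Algorithm 1.** Put $t=n/N$. For each $m$, perform steps 1–4.

1. Let $S$ be the set of *complete* values $a$, namely those observed at least twice in every stratum of $\mathbf Z^m$. Let $\hat p_z$ be the empirical frequency of stratum $z$.
2. For $a\in S$, let $\mathbf x_{az}$ and $\mathbf x'_{az}$ be the first two samples in cell $(a,z)$. For each $h\in\mathcal H$, set
$$
\hat\mu_a=\sum_z\hat p_z\,\phi(h(\mathbf x_{az})),\qquad \hat\mu'_a=\sum_z\hat p_z\,\phi(h(\mathbf x'_{az})).
$$
3. Let $\hat\mu_S$ and $\hat\mu'_S$ be their averages over $S$. Compute $T_m(h)=\sum_{a\in S}\langle\hat\mu_a-\hat\mu_S,\ \hat\mu'_a-\hat\mu'_S\rangle$, which is zero if $S$ is empty.
4. Discard $h$ if $T_m(h)>q_mN\epsilon^2/256$, where $q_m=(\eta t/(4K))^{2K_m}$.

Finally, return a remaining predictor of least empirical risk, or any predictor if none remains.

**Theorem 3.2.** *Let $K\ge1$, $\rho\le 1$ and $\alpha\in(0,1)$, and suppose Assumption 2.1 holds. There is a constant $C$, depending also on $\alpha$, such that the following holds with probability at least $1-\alpha$ whenever $CNt_*\le n\le N$. Algorithm 1 keeps every fair $h\in\mathcal H$ and discards every $h$ with $U(h)>\epsilon^2$. If $\mathcal H$ has a fair member, the output satisfies (1).*

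**Corollary 3.3 (Known propensity scores).** *Suppose Assumption 2.1 holds, $\mathcal H$ has a fair member, and $\rho$ is below a small constant. If all scores $P(\mathbf A=a\mid\mathbf Z^m=z)$ are given, then $O(\sqrt{N\log H}/\epsilon^2)$ samples suffice for (1) with probability $3/4$.*

Knowing the propensity score thus changes the polynomial rate. In contrast, it does not even change the efficiency bound for the average effect of a binary treatment (Hahn, 1998).

### 3.2 A Matching Lower Bound

Algorithm 1 ignores the predictions in every group seen fewer than $2K_m$ times. The next theorem shows that this costs only a constant factor in the worst case.

**Theorem 3.4.** *Under the conditions of Theorem 3.1, there is a class of $H$ binary predictors, with 0–1 loss, for which every learner as in Definition 2.2 needs $\Omega(Nt_*)$ samples. This remains true under either or both of the following relaxations:*

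1. *The learner is told that $\mathbf Z^1$ is the true parent set of $\mathbf A$, and $U$ is replaced by $U_1$ in the first condition of (1).*
2. *$H=2$, and the learner may return any binary predictor, including a randomized one.*

The reason is algebraic. After denominators are cleared, the adjustment formula for one group is a polynomial of degree $K$ in that group's cell probabilities. Disparities of opposite signs cancel across groups, so detecting them requires the square of this polynomial, and hence $2K$ samples from one group. Lemma A.2 makes this precise. A few large fair groups then hide the rare small groups that are seen so often, which turns $2K$ into $4K-1$.

### 3.3 The Cost of One Undirected Edge

Consider the cluster CPDAG with edges
$$
\mathbf A-\mathbf Z,\qquad \mathbf A\to\mathbf W,\qquad \mathbf Z\to\mathbf W,\qquad \mathbf E\to\mathbf W,
$$
where $\mathbf Z$ has $K\ge2$ values. We view each cluster as one variable, so d-separation has its ordinary meaning. The possible parent sets of $\mathbf A$ are $\{\mathbf Z\}$ and $\emptyset$.

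**Corollary 3.5.** *Fix $\eta\le1/6$ and a sufficiently small $\epsilon$, and let $B=N\to\infty$. Consider classes of two binary predictors. Consider distributions that satisfy Assumption 2.1, are Markov and faithful to this CPDAG, and make a member of the class fair. Require a learner, which may return any binary predictor, to achieve each of the following with probability at least $0.9$:*

- *unfairness at most $\epsilon^2$ in the true DAG, whichever way the edge points;*
- *risk at most $R^*+\epsilon$, when the edge is $\mathbf A\to\mathbf Z$.*

*In the worst case, this takes $\Theta(N^{1-1/(4K-1)})$ samples. A learner told that the edge is $\mathbf A\to\mathbf Z$ needs only $O(N^{2/3})$.*

The mere possibility of confounding therefore has a polynomial cost, even when no confounding is present.

### 3.4 Comparing Unfair Predictors

So far the benchmark has been exactly fair. Minimizing the risk plus a multiple of $U$ also requires comparing predictors that are not fair.

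**Theorem 3.6.** *Let $K\ge2$ and $\eta\le1/6$. Fix an integer $r\ge3$, and put $\Delta_r=28^{-r}/(64K^2)$. For all large $N$ there are two binary predictors with the following property. Suppose an algorithm selects the one with smaller $U$, with probability at least $3/4$, whenever*

- *Assumption 2.1 holds with $B=2$,*
- *the two risks are equal, and*
- *the two values of $U$ differ by at least $\Delta_r$.*

*Then the algorithm uses $\Omega(N^{1-1/(r+2)})$ samples.*

**Remark 3.7.** With empirical propensity scores, the weighted estimator of Chikahara (2026) is a $\hat p$-weighted sum of cell averages, with zero for empty cells. A cell with $n_{az}$ samples has mean squared error at most $\mathbb E[2/(1+n_{az})]\le2NK/(\eta n)$. So $O(N)$ samples estimate $U$ to any fixed precision. By Theorem 3.6, no smaller exponent suffices to compare predictors at every fixed precision.

## 4 Related Work

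**Fairness under Graph Uncertainty.** Cluster DAGs and their equivalence classes are due to Anand et al. (2023, 2025). The worst-case barycenter penalty is due to Chikahara (2026), building on Li et al. (2024) and Zuo et al. (2024). We take the list of adjustment sets as given and do not rely on any enumeration algorithm.

**Many Groups and Many Treatments.** The closest fairness result is that of Monteiro Paes et al. (2023). They audit one predictor without causal adjustment. With equally likely groups, their averaged criterion needs $\Theta(\sqrt N)$ samples, while the largest gap needs $\Omega(N)$. Westling (2020) tests the causal null for exposures with many levels, and Kramer et al. (2026) estimate the vector of effects of a high-dimensional treatment. Zeng et al. (2024) and Choo et al. (2024) study effect estimation with many *strata*. We know of no earlier sharp sample complexity for learning an interventionally fair predictor with many sensitive values.

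**Proof Techniques.** Moment matching is a standard route to lower bounds (see Wu and Yang, 2016). Zeng et al. (2024) combine it with an outcome mean inversely proportional to the propensity score, and we use that device. Hiding light symbols among heavy ones comes from distribution testing, where it yields the exponent $2/3$ (Chan et al., 2014; Diakonikolas and Kane, 2016). Canonne et al. (2018) use it, together with a squared determinant and finite-difference priors, to obtain the exponent $6/7$ for conditional independence testing.

We add a construction for every $K$ that is exactly fair for all listed sets at once. It also accommodates arbitrarily many predictors without leaking information between them, and it applies to learners whose output lies outside the class.

## 5 Conclusion

For a fixed list of discrete adjustment sets under positivity, interventional fairness can be learned from sublinearly many samples. At small tolerance, the largest number of strata and the group imbalance determine the optimal exponent.

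Several limits remain. Our constants and the permitted tolerance depend on $K$, so we do not cover $K$ growing with $N$. Further independences in a sparse graph might allow faster rates. The dependence on $\log H$ is proved sharp only for learners that return a member of the class. Finally, many admissible feature values would require many barycenters, and we have not determined the rate in that case.

## A Proofs

### A.1 Theorem 3.2

#### A.1.1 Lemma

Let $\mu_1,\dots,\mu_N$ lie in the unit ball. For $S\subseteq[N]$, let $\mu_S$ be their average over $S$, and put $V(S)=\sum_{a\in S}\|\mu_a-\mu_S\|^2$.

**Lemma A.1 (Random subsets retain variance).** *Let $v=V([N])/N$. Let $S_1,S_2$ be independent random sets, each containing every index independently with probability $q/2$. With probability at least $1-3e^{-qNv/64}$, every $S\supseteq S_1\cup S_2$ satisfies $V(S)\ge qNv/32$.*

*Proof.* By Chernoff bounds, $|S_1|\ge qN/4$ and $|S_2|\le3qN/4$, except with probability $e^{-qN/16}+e^{-qN/24}$.

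Condition on a nonempty $S_1$. The sum $\sum_{a\in S_2}\|\mu_a-\mu_{S_1}\|^2$ has independent terms in $[0,4]$ and mean at least $qNv/2$. It is therefore at least $qNv/4$, except with probability $e^{-qNv/64}$. Since $v\le1$, all three events hold with the stated probability.

Convexity gives $\|\mu_{S_1}-\mu_S\|^2\le V(S)/|S_1|$. Hence, on these events,
$$
\frac{qNv}4\le\sum_{a\in S_2}\|\mu_a-\mu_{S_1}\|^2\le2V(S)+2\frac{|S_2|}{|S_1|}V(S)\le8V(S).\qquad\blacksquare
$$

#### A.1.2 Proof

Fix $m$, and write $k=K_m$, $q=q_m$ and $D=\log H$. Below, "likely" means with probability at least $1-\alpha/(10M)$. Constants in $\lesssim$ do not depend on $C$.

**Number of complete values.** A complete value occurs at least $2k$ times. With $P_a=P(\mathbf A=a)$,
$$
\mathbb E|S|\le\sum_a\min\{nP_a,(nP_a)^{2k}\}\le n\min\{1,Bt\}^{2k-1}\lesssim Nt^{2k}\omega(t)^{2k-1}.
$$
By Markov's inequality, the same bound likely holds for $|S|$, with a larger constant. We have $q\asymp t^{2k}$, $k\le K$ and $t\le1\le\omega(t)$. Together with (2), this gives
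$$
\frac{|S|D}{(qN\epsilon^2)^2}\lesssim\frac{\rho}{\psi(t)}\le C^{-2},\qquad \frac{D}{qN\epsilon^2}\lesssim\frac\rho{\psi(t)}\le C^{-2}. \tag{3}
$$

**Fluctuation of the statistic.** Condition on all sampled values of $(\mathbf A,\mathbf Z^m)$. This fixes $S$ and $\hat p$. For fixed $h$, the arrays $\hat\mu=(\hat\mu_a)_{a\in S}$ and $\hat\mu'$ are independent, with common mean
$$
\tilde\mu_a=\sum_z\hat p_z\,\mathbb E[\phi(h(\mathbf X))\mid\mathbf A=a,\mathbf Z^m=z].
$$
Let $\Gamma$ be the orthogonal projection that subtracts the average over $S$, and put $\tilde V=\|\Gamma\tilde\mu\|^2$. Then
$$
T_m(h)-\tilde V=\langle\Gamma\tilde\mu,\hat\mu-\tilde\mu\rangle+\langle\Gamma\hat\mu,\hat\mu'-\tilde\mu\rangle .
$$
For a fixed array $v$, the quantity $\langle v,\hat\mu-\tilde\mu\rangle$ is a sum of independent centered terms with ranges of length at most $2\hat p_z\|v_a\|$. Hoeffding's inequality bounds its two-sided tail at $y$ by $2\exp(-y^2/(2\|v\|^2))$.

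Both $\|\Gamma\tilde\mu\|^2$ and $\|\Gamma\hat\mu\|^2$ are at most $|S|$. Apply the tail bound to both terms, conditioning on $\hat\mu$ for the second. By a union bound, it is likely that
$$
|T_m(h)-\tilde V|\lesssim\sqrt{|S|D}\qquad\text{for all }h\in\mathcal H. \tag{4}
$$

**Error in the stratum frequencies.** Let $p$ be the law of $\mathbf Z^m$. Since $\mathbb E\|\hat p-p\|_1^2\le k/n$, it is likely that $n\|\hat p-p\|_1^2\lesssim1$. Form $V(S)$ from the vectors $\mu_a^m(h)$. For all $h$,
$$
\big|\tilde V^{1/2}-V(S)^{1/2}\big|\le|S|^{1/2}\|\hat p-p\|_1\lesssim1. \tag{5}
$$

If $h$ is fair, then $V(S)=0$. For large $C$, (3)–(5) give $T_m(h)\le qN\epsilon^2/256$, so $h$ is kept.

**Unfair predictors.** Extend the sample to an infinite i.i.d. sequence, and consider its first $n'\sim\mathrm{Poisson}(n/2)$ terms. Their cell counts are independent Poisson variables with means at least $x=\eta t/(2K)\le1/2$. Each count is at least two with probability at least $e^{-x}x^2/2\ge x^2/4$.

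In this subsample, the values $a$ are thus complete independently, each with probability at least $q$. We can therefore couple it with sets $S_1,S_2$ as in Lemma A.1 so that every element of $S_1\cup S_2$ is complete. Since $n\ge CN\rho\ge C\log2$, it is likely that $n'\le n$. In that case $S\supseteq S_1\cup S_2$.

By Lemma A.1, (3) and a union bound, it is likely that $V(S)\ge qN\epsilon^2/32$ for every $h$ with $U_m(h)>\epsilon^2$. For such $h$, (5) gives $\tilde V\ge V(S)/2-O(1)$. Then (3) and (4) yield, for large $C$,
$$
T_m(h)\ge qN\epsilon^2\big(\tfrac1{64}-\tfrac1{256}\big).
$$
So $h$ is discarded.

**Accuracy.** We have $n\ge CN\rho\ge CD/\epsilon^2$. By Hoeffding's inequality, it is likely that all empirical risks are within $\epsilon/2$ of their means. A union bound over these events and over $m$ completes the proof. $\blacksquare$

### A.2 Corollary 3.3

Fix $m$, and write $\pi(a\mid z)$ for the propensity score. It is at least $\eta/(NK)$. Retain each sample with probability $\eta/(NK\pi(\mathbf A\mid\mathbf Z^m))$. The overall retention probability is $\eta/K$.

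In a retained sample, $\mathbf A$ is uniform and independent of $\mathbf Z^m$. The law of $\mathbf Z^m$ and the law of $\mathbf X$ given $(\mathbf A,\mathbf Z^m)$ are unchanged. So the mean of $\phi(h(\mathbf X))$ given $\mathbf A=a$ is now $\mu_a^m(h)$.

Screen with the retained samples, using Theorem 3.2 with the empty adjustment set, $B=2$ and $\alpha=1/(10M)$. In that case $t_*=\sqrt\rho$. By a Chernoff bound, $O(N\sqrt\rho)$ original samples supply enough retained ones for every $m$ with probability $0.95$. Finally, minimize the empirical risk over the survivors, using the original samples. $\blacksquare$

### A.3 Theorem 3.4

Choose two predictions with different images under $\phi$, and call them $\pm1$. For predictors with these outputs, $U_m$ is a fixed positive multiple of its value for $\phi(y)=y$. We may therefore assume $\phi(y)=y$.

Write $\mathbf Z=\mathbf Z^1$. To each of its clusters, with $k$ values say, assign the vector $(1,-\frac1{k-1},\dots,-\frac1{k-1})$. Let $u\in\mathbb R^K$ be the tensor product of these vectors. Then $u_1=1$ and $1/K\le|u_z|\le1$. Summing $u$ over the values of any one cluster gives zero.

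On the box $\Lambda=[3/4,5/4]^K$, define
$$
F(\lambda)=\sum_z\frac{u_z}{\lambda_z}.
$$
Let $\mathbf 1$ be the all-ones vector, and let $e_z$ be the $z$th unit vector.

#### A.3.1 Moment Matching

**Lemma A.2.** *There are probability measures $\nu_0,\nu_1$ on $\Lambda$ and a number $\gamma>0$ such that:*

1. *$F=0$ holds $\nu_0$-almost surely;*
2. *$\nu_0$ and $\nu_1$ have the same moments of total degree at most $2K-3$;*
3. *$\nu_1$ gives mass at least $\gamma$ to each of $\mathbf 1,\ \mathbf 1+e_1/4,\dots,\mathbf 1+e_K/4$.*

*Proof.* Let $\Lambda_0=\{\lambda\in\Lambda:F(\lambda)=0\}$. This compact set contains $\mathbf 1$. We first show that a polynomial $Q$ of degree at most $2K-3$ must be zero if it is nonnegative on $\Lambda$ and vanishes on $\Lambda_0$.

Write $\lambda=(y,s)$, where $s$ is the last coordinate. The polynomial $f=F\prod_z\lambda_z$ has degree $K-1$. It equals $f_1(y)s+f_0(y)$, where
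$$
f_0=u_K\prod_{z<K}y_z,\qquad f_1=\sum_{z<K}u_z\prod_{z'<K,\ z'\ne z}y_{z'} .
$$
No $y_z$ divides $f_1$, because $u_z\neq0$. Thus $f_0$ and $f_1$ are coprime, and $f$ is primitive in $\mathbb R[y][s]$.

At $y=\mathbf 1$ we have $f_1=-u_K\ne0$, and the root $s(y)=-f_0/f_1$ equals $1$. For $y$ near $\mathbf 1$, the point $(y,s(y))$ therefore lies in $\Lambda_0$ and in the interior of $\Lambda$. It minimizes $Q$, so both $Q$ and $\partial_sQ$ vanish there.

A rational function of $y$ that vanishes on an open set is zero. Hence $s(y)$ is a double root of $Q$ over the field $\mathbb R(y)$. By Gauss's lemma, $f^2$ divides $Q$ in $\mathbb R[y,s]$. Since $\deg f^2=2K-2$, we conclude that $Q=0$.

Now take any $\nu_0$ with support $\Lambda_0$. Let $\Psi(\lambda)$ list the monomials of degrees $1,\dots,2K-3$, and put $\bar\Psi=\int\Psi\,d\nu_0$. Then $\bar\Psi$ is an interior point of the convex hull of $\Psi(\Lambda)$. Otherwise, a supporting hyperplane would give a nonzero polynomial $Q\ge0$ on $\Lambda$, of degree at most $2K-3$, with $\int Q\,d\nu_0=0$. This $Q$ would vanish on $\Lambda_0$, which we have ruled out.

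Let $\nu_*$ be uniform on the $K+1$ points in item 3. For small $\delta>0$, the point $(\bar\Psi-\delta\int\Psi\,d\nu_*)/(1-\delta)$ lies in the convex hull. It thus equals $\int\Psi\,d\nu'$ for some probability measure $\nu'$ on $\Lambda$. Take $\nu_1=\delta\nu_*+(1-\delta)\nu'$ and $\gamma=\delta/(K+1)$. $\blacksquare$

#### A.3.2 Construction

Fix $\tau,t\in(0,1]$, and put $\omega=\omega(t)$, so that $\omega t\le1$. Let $\mathbf W\in\{\pm1\}^H$, and let $\mathcal H$ consist of the predictors $h_i=W_i$.

Arrange the sensitive values in $L=\lfloor N/2\rfloor$ *blocks* $\{(b,1),(b,2)\}$. If $N$ is odd, split the value $(1,2)$ in two with an independent fair coin. Block $b$ has a weight $\omega_b\in\{1,\omega\}$ and parameters $\lambda_b\in\Lambda$ and $\xi_b\in\{-1,0,1\}^H$. Let $\Sigma=\sum_b\omega_b$.

**One sample.** Choose block $b$ with probability $\omega_b/\Sigma$. Independently, draw all clusters $\mathbf C_i$ and the label $Y\in\{\pm1\}$ uniformly. Given $\mathbf Z=z$, choose a *mode* as follows.

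| Mode | Probability | $\mathbf A$ | $\mathbf W$ |
|---|---|---|---|
| Signal | $1/4$ | $(b,1)$ | Independent signs with means $\tau u_z\xi_{bi}$, independent of $Y$ |
| Plain 1 | $\lambda_{bz}/2-1/4$ | $(b,1)$ | $(Y,\dots,Y)$ |
| Plain 2 | $1-\lambda_{bz}/2$ | $(b,2)$ | $(Y,\dots,Y)$ |

The features are Markov to the cluster DAG with edges $\mathbf Z\to\mathbf A$, $\mathbf Z\to\mathbf W$ and $\mathbf A\to\mathbf W$. Every $h_i$ has risk $1/8$.

**Priors.** Under the reference prior $\Pi_0$, the blocks are drawn independently as follows.

- With probability $\theta=1/(100\omega)$, a block is *heavy*. Then $\omega_b=\omega$ and $\lambda_b\sim\nu_0$.
- Otherwise it is *light*. Then $\omega_b=1$, a *type* $\iota\in\{0,1\}$ is drawn uniformly, and $\lambda_b\sim\nu_\iota$.
- Independently of everything else, each $\xi_{bi}$ is zero with probability $1/2$ and a uniform sign otherwise.

For $j\in[H]$, the prior $\Pi_j$ differs only in coordinate $j$ of the light blocks. There $\xi_{bj}$ is a uniform sign in type 0, and is zero in type 1.

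Call an instance *regular* if $\Sigma\le2L$ and some $\lambda_b$ is not a constant vector.

**The Poisson experiment.** Each block $b$ independently yields $\mathrm{Poisson}(t\omega_b)$ samples, and their modes are revealed. Given the parameters and the total count, a random ordering of these samples is i.i.d. from the distribution above. Let $\mathbb Q_j$ be the law of the data under $\Pi_j$.

#### A.3.3 Lemmas

**Lemma A.3 (Validity).** *Under $\Pi_j$ with $j\ge1$, the predictor $h_j$ is almost surely fair. For large $N$, the instance is regular with probability at least $0.98$, and regular instances satisfy Assumption 2.1.*

*Proof.* Clusters outside $\mathbf Z$ are independent of everything else. Adjusting for $\mathbf Z^m$ is therefore the same as adjusting for $\mathbf Z^m\cap\mathbf Z$.

The values $(b,2)$ always have adjusted mean zero. For $a=(b,1)$,
$$
\mathbb E[W_i\,1\{\mathbf A=a\}\mid\mathbf Z=z]=\frac{\omega_b}{\Sigma}\cdot\frac{\tau u_z\xi_{bi}}4,\qquad P(\mathbf A=a\mid\mathbf Z=z)=\frac{\omega_b}\Sigma\cdot\frac{\lambda_{bz}}2 .
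$$
If $\mathbf Z^m$ omits a cluster of $\mathbf Z$, averaging the first expression over that cluster gives zero. Then $\mu^m_a(h_i)=0$. Otherwise,
$$
\mu^m_{(b,1)}(h_i)=\frac{\tau}{2K}\,\xi_{bi}F(\lambda_b). \tag{6}
$$
Under $\Pi_j$, every block has $\xi_{bj}=0$ or $F(\lambda_b)=0$. So $h_j$ is fair.

Since $\mathbb E[\Sigma-L]\le L/100$, Markov's inequality gives $\Sigma\le2L$ with probability at least $0.99$. By Lemma A.2(3), some $\lambda_b$ is nonconstant with probability tending to one.

In a regular instance, each probability $P(\mathbf A=a\mid\mathbf C_1,\dots,\mathbf C_d)$ is at least $3/(16N)\ge\eta/N$. It is also at most $5\omega/(8L)\le B/N$. The clusters are jointly uniform, so Assumption 2.1 follows. $\blacksquare$

**Lemma A.4 (The index is hidden).** *Run the construction with any probability measures $\nu_0,\nu_1$ on $\Lambda$ whose moments agree up to degree $r-1$. Suppose that*
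$$
L\tau^4\,\frac{t^{r+2}}{\omega^{r+1}}\le10^{-4}e^{-19}\log H.
$$
*Then every estimator $\hat\jmath$ satisfies $\frac1H\sum_{j=1}^H\mathbb Q_j(\hat\jmath=j)\le0.6$.*

*Proof.* Fix $j$ and one block. Let $\sigma$ be the block's sequence of strata and modes. Write $k$ for its length and $s$ for its number of signal samples. Let $z_1,\dots,z_s$ be the strata of those samples, and let $v\in\{\pm1\}^s$ list their values of $W_j$.

Given $(\sigma,v)$, the rest of the block's data has the same law under $\Pi_0$ and $\Pi_j$. Indeed, the law of $\sigma$ does not involve $\xi_b$, and the coordinates $\xi_{bi}$ with $i\ne j$ are independent of all other parameters. It thus suffices to compare the laws $Q_0$ and $Q_j$ of $(\sigma,v)$.

Given $k$ and $\lambda_b$, the probability of $\sigma$ is a polynomial in $\lambda_b$ of degree at most $k-s$. Let $\ell_\iota(\sigma)$ be its integral under $\nu_\iota$. Each mode probability varies by a factor of at most 3 on $\Lambda$, so $|\ell_0-\ell_1|\le3^k\ell_0$.

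Relative to the uniform law, $v$ has density $1$ given $\xi_{bj}=0$. Given $|\xi_{bj}|=1$, it has density
$$
G(v)=\frac12\prod_{l\le s}(1+\tau u_{z_l}v_l)+\frac12\prod_{l\le s}(1-\tau u_{z_l}v_l).
$$
Only monomials of even degree survive in $G$. Hence $G=1$ when $s\le1$, and Parseval's identity gives $2^{-s}\sum_v(G-1)^2\le2^s\tau^4$.

Write $\mathrm{Poi}_x(k)$ for the Poisson mass function with mean $x$. Heavy blocks contribute equally to $Q_0$ and $Q_j$, so
$$
\begin{aligned}
Q_j-Q_0&=(1-\theta)\,\mathrm{Poi}_t(k)\,2^{-s}\Big[\frac{\ell_0G+\ell_1}2-\frac{(\ell_0+\ell_1)(1+G)}4\Big]\\
&=(1-\theta)\,\mathrm{Poi}_t(k)\,2^{-s}\,\frac{(\ell_0-\ell_1)(G-1)}4 .
\end{aligned}
$$
This vanishes unless $k-s\ge r$ and $s\ge2$. In particular, it vanishes for $k<r+2$.

The heavy blocks alone give $Q_0\ge\theta\,\mathrm{Poi}_{\omega t}(k)\,2^{-s}\ell_0/2$. For each $k$, we have $\sum_\sigma\ell_0(\sigma)=1$. Using $\omega t\le1$ and $t/\omega\le1$, we obtain
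$$
\begin{aligned}
\chi^2(Q_j\|Q_0)&\le\tau^4\sum_{k\ge r+2}\frac{18^k\,\mathrm{Poi}_t(k)^2}{\theta\,\mathrm{Poi}_{\omega t}(k)}\\
&\le100e\,\omega\tau^4\sum_{k\ge r+2}\frac{(18t/\omega)^k}{k!}\ \le\ 100e^{19}\tau^4\frac{t^{r+2}}{\omega^{r+1}} .
\end{aligned}
$$

The blocks are independent, so $1+\chi^2(\mathbb Q_j\|\mathbb Q_0)\le H^{1/100}$. By concavity, $\chi^2(\mathbb Q_j\|\mathbb Q_0)\le H/100$. The Cauchy–Schwarz inequality now gives
$$
\mathbb Q_j(\hat\jmath=j)\le\mathbb Q_0(\hat\jmath=j)+\sqrt{\tfrac H{100}\,\mathbb Q_0(\hat\jmath=j)} .
$$
Averaging over $j$ and applying Jensen's inequality yields at most $1/H+1/10\le0.6$. $\blacksquare$

Next consider an arbitrary binary predictor $h$. Let $h(a,z,\mathbf w)\in[-1,1]$ be its mean output, averaged over its own randomness and the clusters outside $\mathbf Z$. Expand this mean as a multilinear polynomial in $\mathbf w$, and let $c_i(a,z)$ be the coefficient of $w_i$.

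Say that $h$ *uses $i$ on block $b$* if $|c_i((b,1),z)|\ge1/4$ for some $z$. Call a block *empty* if it yields no sample.

**Lemma A.5 (A wrong coordinate causes unfairness).** *Use the measures of Lemma A.2. There is $c_*>0$ such that the following holds under $\Pi_j$ for large $N$. Condition on the data and the learner's randomness. Suppose that $\hat h$ depends on at most two coordinates of $\mathbf W$, and uses some $i\ne j$ on at least $L/4$ empty blocks. Then $U_1(\hat h)\ge c_*\tau^2$ with conditional probability at least $0.99$.*

*Proof.* Given the data, the parameters of different blocks remain independent. An empty block is light with probability at least $1-\theta\ge1/2$. Given that it is light, its parameters have their prior law.

Take an empty block on which $\hat h$ uses $i$, and put $a=(b,1)$. The mean $\mu^1_a(\hat h)$ depends only on this block's parameters. It is multilinear in $\xi_b$, and the coefficient of $\xi_{bi}$ is
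$$
\frac\tau{2K}F_a(\lambda_b),\qquad\text{where}\quad F_a(\lambda)=\sum_z\frac{c_i(a,z)u_z}{\lambda_z}.
$$
Choose $z$ with $|c_i(a,z)|\ge1/4$. Then
$$
|F_a(\mathbf 1)-F_a(\mathbf 1+e_z/4)|=\tfrac15|c_i(a,z)u_z|\ge\frac1{20K}.
$$
At one of these two points, the coefficient of $\xi_{bi}$ is therefore at least $\delta:=\tau/(80K^2)$ in absolute value.

Since $i\ne j$, with probability at least $\gamma/8$ the block is light of type 1, $\lambda_b$ is that point, and $\xi_{bi}\neq0$. Condition also on the absolute values of the entries of $\xi_b$. For any real $y$, the difference $\mu^1_a-y$ is then a function of at most two uniform signs. One of its Fourier coefficients has size at least $\delta$, so at least one sign pattern gives $|\mu_a^1-y|\ge\delta$. Thus
$$
\Pr\big(|\mu^1_a-y|\ge\delta\big)\ge\gamma/32\qquad\text{for every }y\in\mathbb R.
$$

Form $\lfloor L/8\rfloor$ disjoint pairs of such blocks. Independently across pairs, the two means differ by at least $\delta$ with probability at least $\gamma/32$. For large $N$, at least $\gamma\lfloor L/8\rfloor/64$ pairs do so with probability $0.99$. Each such pair contributes at least $\delta^2/2$ to $NU_1(\hat h)$. $\blacksquare$

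#### A.3.4 Proof

We prove slightly more. We assume only that the learner achieves $U_1(\hat h)\le\epsilon^2$ and $R(\hat h)\le1/8+\epsilon$ with probability at least $0.7$ on regular instances drawn from $\Pi_1,\dots,\Pi_H$.

Set $\tau=2\epsilon/\sqrt{c_*}$ and $t=c't_*$, where $c'\le10^{-3}$ is a small constant. By (2),
$$
L\tau^4\psi(t)\le16\,(c'/c_*)^2\log H.
$$
So Lemma A.4 applies with $r=2K-2$ when $c'$ is small enough.

Next choose the constant $c$ of Theorem 3.1 so small that $\tau\le1$ and $\epsilon\le1/256$. We have $N\ge(\log2)/c$ and $tL\ge c'L((\log2)/N)^{1/4}$. We may thus also assume that $N$ and $tL$ are large.

Suppose the learner uses $n\le tL/2$ samples. Run it on $n$ samples of the Poisson experiment, taken in random order. Under each $\Pi_j$:

- the instance is regular with probability at least $0.98$;
- at least $n$ samples are available with probability at least $0.99$;
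- at most $L/8$ blocks are nonempty with probability at least $0.99$, by Markov's inequality.

With probability at least $0.66$, these events hold and the learner succeeds. We now extract an index $\hat\jmath$ that $\hat h$ then uses on at least $L/4$ empty blocks.

**Output in the class.** Define $\hat\jmath$ by $\hat h=h_{\hat\jmath}$. This predictor uses $\hat\jmath$ on every block.

**Arbitrary output, with $H=2$.** Let $\hat\jmath$ be a coordinate used on the most blocks. We have
$$
c_1+c_2=\tfrac12\big(\hat h(a,z,1,1)-\hat h(a,z,-1,-1)\big)\le1.
$$
In signal mode the label is independent of the features, and the two plain modes have total probability $3/4$. Therefore
$$
R(\hat h)-\tfrac18=\tfrac12\,\mathbb E\big[1\{\text{plain}\}\,(1-c_1(\mathbf A,\mathbf Z)-c_2(\mathbf A,\mathbf Z))\big].
$$
A block on which neither coordinate is used contributes at least $\frac12\cdot\frac1{2L}\cdot\frac18\cdot\frac12=\frac1{64L}$. As $\epsilon\le1/256$, there are at most $L/4$ such blocks. So $\hat\jmath$ is used on at least $3L/8$ blocks, of which at least $L/4$ are empty.

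In both cases, $c_*\tau^2>\epsilon^2$. By Lemma A.5, the probability that all the above events hold while $\hat\jmath\ne j$ is at most $0.01$. Hence $\mathbb Q_j(\hat\jmath=j)\ge0.65$ for every $j$, which contradicts Lemma A.4. We conclude that $n>tL/2=\Omega(Nt_*)$. $\blacksquare$

### A.4 Corollary 3.5

The upper bounds follow from Theorem 3.2, with $\mathbf E$ counted among the remaining features. Use the list $(\{\mathbf Z\},\emptyset)$ for the first and the list $(\emptyset)$ for the second.

For the lower bound, take a regular instance with $H=2$. Add an independent fair bit $\mathbf E$. Fix a *special* cell $(a_0,z_0,1)$ of $(\mathbf A,\mathbf Z,\mathbf E)$. Append to $\mathbf W$ a bit $W_0$ that is zero outside this cell. Inside the cell, let $W_0=1$ with probability $\zeta<1$, independently of everything else. Call the resulting distribution $P_\zeta$.

Since $\mathbf E$ is independent of $(\mathbf A,\mathbf Z)$, the distribution $P_\zeta$ is Markov to both orientations. The risks and unfairness of $h_1$ and $h_2$ are unchanged. We check faithfulness for every d-connected pair and conditioning set.

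1. *$\mathbf A$ and $\mathbf Z$, given nothing or given $\mathbf E$.* They are dependent because some $\lambda_b$ is nonconstant.
2. *$\mathbf W$ and another cluster.* Fix the conditioning clusters at their special values. The probability of $W_0=1$ is positive exactly when the other cluster takes its special value.
3. *Two of $\mathbf A,\mathbf Z,\mathbf E$, given a set containing $\mathbf W$.* Fix $(W_0,W_1,W_2)=(0,1,1)$. If the third cluster is conditioned on, fix it at its special value. The unnormalized table of the pair has positive entries. Only its special entry depends on $\zeta$, and that entry is strictly decreasing. A $2\times2$ minor through it therefore vanishes for at most one $\zeta$.

So $P_\zeta$ is faithful to both orientations for all sufficiently small $\zeta>0$. Both requirements on the learner then apply to the same sampling distribution. With probability at least $0.8$, it achieves both $U_1(\hat h)\le\epsilon^2$ and $R(\hat h)\le1/8+\epsilon$.

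Now let $\zeta\to0$. Samples of size $n$ from $P_\zeta$ and $P_0$ can be coupled to agree with probability at least $1-n\zeta$. The values $U_1(h)$ and $R(h)$ change by $O(\zeta)$, uniformly in $h$. So on $P_0$ the learner meets both conditions with tolerance $2\epsilon$ and probability at least $0.7$.

Under $P_0$, the added variables are a constant and an independent coin. The learner and its predictor can simulate both. The bound of Section A.3.4 therefore applies. $\blacksquare$

### A.5 Theorem 3.6

Use the construction of Section A.3.2 with $H=2$, $\tau=1$ and $B=2$, so that $\omega=1$. We change only the measures $\nu_0$ and $\nu_1$.

Let $J\sim\mathrm{Binomial}(r,1/2)$. Take the laws of $\mathbf 1+\frac J{4r}e_1$ given that $J$ is even and given that $J$ is odd. For a smooth function $g$, the two conditional means of $g(J/(4r))$ differ by a multiple of an $r$th finite difference. By the mean value theorem for finite differences, the gap equals
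$$
2^{1-r}(4r)^{-r}\,|g^{(r)}(x)|\qquad\text{for some }x\in[0,1/4]. \tag{7}
$$
In particular, the moments agree up to degree $r-1$.

Now take $g(x)=F(\mathbf 1+xe_1)^2=x^2/(1+x)^2$. For $r\ge3$ and $x\in[0,1/4]$,
$$
|g^{(r)}(x)|=\frac{r!\,(r-1-2x)}{(1+x)^{r+2}}\ge0.96\,r!\,(4/5)^r .
$$
Since $r!\ge(r/e)^r$, the gap (7) is at least $(10e)^{-r}\ge28^{-r}$. Label the two measures so that $\int F^2\,d\nu_1-\int F^2\,d\nu_0\ge28^{-r}$.

Here $\Sigma=L$, so Assumption 2.1 holds. Both predictors have risk $1/8$. The computation leading to (6) does not depend on the measures, and it shows that $U(h_i)=U_1(h_i)$. The signs of $\xi_{bi}$ are symmetric, so the law of large numbers gives
$$
U(h_i)\longrightarrow\frac1{8K^2}\,\mathbb E\big[\xi_{bi}^2F(\lambda_b)^2\big]\qquad\text{in probability as }N\to\infty.
$$
Under $\Pi_j$, the limit for $i\neq j$ exceeds the limit for $j$ by
$$
\frac{0.99}{32K^2}\Big(\int F^2\,d\nu_1-\int F^2\,d\nu_0\Big)>\Delta_r .
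$$

Take $t=c'N^{-1/(r+2)}$, with $c'$ small enough for Lemma A.4. For large $N$, an algorithm using at most $tL/2$ samples would identify $j$ in the Poisson experiment with probability at least $0.7$. This contradicts Lemma A.4. $\blacksquare$
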